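# A direct proof of the Pythagorean identity for extended exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiszár and Matúš proved a Pythagorean identity for I-divergence that links the probability measures on $\mathbb R^d$ with a given mean to the extended exponential family of a finite nonzero measure. Its only hypothesis is that the mean lies in the convex core of that measure. We give an elementary, self-contained proof of their theorem in full. The generalized I-projection is obtained as a limit of exponential densities that are damped by a Gaussian factor and have exactly the prescribed mean. No conjugate functions or subgradients are used, and nothing about convex cores is assumed beyond their definition.

*Key words and phrases.* Convex core, exponential family, Gaussian damping, generalized I-projection, Pythagorean identity.

## 1. Introduction

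Let $P$ be a probability measure (pm) and $\nu$ a finite nonzero measure on a common space. Their I-divergence is

$$D(P\|\nu)=\int\ln\frac{dP}{d\nu}\,dP\ \in(-\infty,+\infty]$$

when $P\ll\nu$, and $+\infty$ in all other cases. Between pm's it is nonnegative, and by Pinsker's inequality $D(P_n\|R)\to0$ forces $P_n\to R$ in total variation. A set in either argument of $D$ indicates an infimum over that set. The *I-closure* $\mathrm{cl}_I(\mathcal S)$ of a set $\mathcal S$ of pm's consists of the pm's $R$ with $D(\mathcal S\|R)=0$.

**1.1. The Pythagorean identity.** Write $\mathcal L_a$ for the set of pm's on $\mathbb R^d$ whose mean exists and equals $a$. The exponential family $\mathcal E_\mu$ of a measure $\mu$ consists of the pm's whose $\mu$-density is the exponential of an affine function. Its extension $\mathrm{ext}(\mathcal E_\mu)$ has one component $\mathcal E^F$ for each face $F$ of the convex core $\mathrm{cc}(\mu)$; the definitions are in Section 2. Our subject is the following theorem of Csiszár and Matúš [7, Theorem 3].

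**Theorem 1.** *Let $\mu$ be a finite nonzero Borel measure on $\mathbb R^d$, let $a\in\mathbb R^d$, and put $\mathcal E=\mathcal E_\mu$ and $\mathcal L=\mathcal L_a$. Then $D(\mathcal L\|\mathrm{ext}(\mathcal E))$ is finite if and only if $a\in\mathrm{cc}(\mu)$. In that case $\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}(\mathcal E)$ has exactly one element $R$, and*

$$D(P\|Q)=D(P\|R)+D(\mathcal L\|Q),\qquad P\in\mathcal L,\ Q\in\mathrm{ext}(\mathcal E).\tag{1}$$

*No other pm can replace $R$ in (1). Furthermore, $R\in\mathcal E^F$, where $F$ is the face of $\mathrm{cc}(\mu)$ that has $a$ in its relative interior.*

If some member of $\mathcal E$ has mean $a$, identity (1) for $Q\in\mathcal E$ is a one-line computation. Two things can prevent this. The point $a$ may lie on the boundary of the convex core, and the tails of $\mu$ may be too heavy for exponential tilting to reach $a$.

We handle the first by restricting $\mu$ to a subspace of least possible dimension, and the second by multiplying it by $e^{-|x|^2/n}$. After these two changes the mean can be matched exactly, by setting a gradient equal to zero. With $a$ moved to the origin, the resulting pm's $P_n\in\mathcal L$ have normalizing constants $z_n$ that increase to a finite limit $z$. Compactness then supplies $R\in\mathcal E^F$ with

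$$D(P_n\|R)\le\ln(z/z_n),$$

and the theorem follows from this bound.

**1.2. Structure of the paper.** Section 2 contains the definitions and Section 3 three short lemmas. The construction and the proof of Theorem 1 occupy Section 4. Section 5 covers moment constraints on an arbitrary measurable space. The separate theorems of [7] on log-convex sets, reverse projections and likelihood estimates are not treated here.

**1.3. Previous results.** Pythagorean identities for I-divergence originate with Chentsov [2] and Csiszár [4], and the corresponding inequality for generalized I-projections is due to Topsøe [14]. Cases of Theorem 1 in which the mean need not be matched occur in Jupp and Mardia [11] and Csiszár [5]. The recent elementary treatment by Dymetman [10] derives the identity on the assumption that a member of $\mathcal E$ matches the mean.

The simplest earlier proof of the whole theorem known to us is the original one in [7]. It studies the function $H(b)=D(\mathcal L_b\|\mu)$ in four steps.

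1. The domain of $H$ is identified, using the theorem that each point of $\mathrm{cc}(\mu)$ is the mean of a pm with bounded density [6, Theorem 3].
2. The convex conjugate of $H$ is computed.
3. A subgradient of $H$ provides the parameter of $R$ when $a$ is a relative interior point of $\mathrm{cc}(\mu)$.
4. Boundary points are reduced to that case, using the result that the restriction of $\mu$ to the closure of a face has that face as its convex core [6, Lemma 3].

The later generalization to convex integral functionals [8] also rests on conjugate duality and a theory of cores. In our proof a single construction replaces these steps. The function $H$ does not appear, and the two results of [6] just quoted come out as consequences (Corollary 1).

The individual devices are not new. Minimizing a damped Laplace transform to obtain an equivalent pm with mean zero is the method of Rogers [13] for the fundamental theorem of asset pricing; see Cherny and Maslov [3] for the relation of such tilts to entropy minimization. Intersecting nested level sets of approximate Laplace transforms is familiar from the proof of Cramér's theorem in [9, Section 2.2]. The minimal subspace of Lemma 3 is a form of facial reduction [1], and the half-space step in its proof corresponds to [6, Lemma 2(ii)]. Lemmas 1 and 2 are known facts, see [6, Corollary 6] and [7, Lemma 2], which we prove from scratch. The closing uniqueness argument is that of [7]. Our contribution is to show that Rogers' construction on the minimal subspace, with the damping sent to zero, yields all of Theorem 1.

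## 2. Extensions of exponential families

Until Section 5, measures are finite Borel measures on $\mathbb R^d$, and $\mu\neq0$. The restriction of $\mu$ to a Borel set $B$ is written $\mu^B$. Closure and relative interior are denoted by $\mathrm{cl}$ and $\mathrm{ri}$.

Say that a Borel set *carries* a measure $\nu$ if its complement is $\nu$-null. The *convex core* $\mathrm{cc}(\nu)$ is the set of points common to all convex Borel sets that carry $\nu$. It is convex, and it is empty if $\nu=0$.

A *face* of a convex set $C$ is a nonempty convex set $G\subseteq C$ such that $x,y\in C$, $0<t<1$ and $tx+(1-t)y\in G$ imply $x,y\in G$. The relative interiors of the faces are nonempty and partition $C$ [12, Theorems 6.2 and 18.2], so the face $F$ in Theorem 1 is well defined. Every face $G$ satisfies

$$C\cap\mathrm{cl}(G)=G.\tag{2}$$

Indeed, take $x\in C\cap\mathrm{cl}(G)$ and $c\in\mathrm{ri}(G)$. Then $y=c-\varepsilon(x-c)$ lies in $G$ for small $\varepsilon>0$, and $c=(\varepsilon x+y)/(1+\varepsilon)$ gives $x\in G$.

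The only other fact about convex sets that we need is separation: if a nonempty convex subset of a Euclidean space $U$ misses the origin, then $\langle u,\cdot\rangle\le0$ on that set for some nonzero $u\in U$ [12, Theorem 11.3].

For a face $G$ of $\mathrm{cc}(\mu)$ and $\tau\in\mathbb R^d$, put

$$\Lambda_G(\tau)=\ln\int_{\mathrm{cl}(G)}e^{\langle\tau,x\rangle}\,\mu(dx).$$

Whenever this is a real number, let $Q_{G,\tau}$ be the pm whose $\mu$-density is $e^{\langle\tau,x\rangle-\Lambda_G(\tau)}$ on $\mathrm{cl}(G)$ and zero elsewhere. These pm's form the *component* $\mathcal E^G$. The *extension* $\mathrm{ext}(\mathcal E)$ of $\mathcal E=\mathcal E_\mu$ is the union of the components over all faces $G$. We do not presuppose that $\mu(\mathrm{cl}(G))>0$; this will follow from Proposition 1.

All these notions, and I-divergence, are compatible with translations of $\mathbb R^d$. We may therefore move any one point to the origin.

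## 3. Auxiliary results

The first lemma locates the mean of a pm dominated by $\mu$.

**Lemma 1.** *Let $P\ll\mu$ be a pm with mean $b$.*

*(i) The point $b$ belongs to $\mathrm{cc}(\mu)$.*

*(ii) A face $G$ of $\mathrm{cc}(\mu)$ contains $b$ if and only if $P(\mathrm{cl}(G))=1$.*

*Proof.* (i) Assume $b=0$. Let $S$ be a convex Borel set carrying $\mu$, and let $U$ be a linear subspace of least dimension carrying $P$. Then $P(S\cap U)=1$. If $0\notin S$, separation gives a nonzero $u\in U$ with $\langle u,\cdot\rangle\le0$ on $S\cap U$. This function has $P$-integral zero, so it vanishes $P$-a.s. Hence $U\cap u^\perp$ carries $P$, contrary to the choice of $U$.

(ii) If $P(\mathrm{cl}(G))=1$, then $b\in\mathrm{cl}(G)$ by (i) with $P$ in place of $\mu$. Thus $b\in G$ by (i) and (2).

Conversely, suppose that $b\in G$ and $P(\mathrm{cl}(G))<1$. Some closed ball $B$ disjoint from $\mathrm{cl}(G)$ has $t=P(B)>0$. The mean $b'$ of $P(\cdot\,|B)$ lies in $B$, so $b'\notin G$. In particular $b'\ne b$ and $t<1$. Now $b=tb'+(1-t)b''$, where $b''$ is the mean of $P(\cdot\,|\mathbb R^d\setminus B)$. Both $b'$ and $b''$ lie in $\mathrm{cc}(\mu)$ by (i). Since $G$ is a face, $b'\in G$, a contradiction. $\square$

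**Lemma 2.** *For $P\in\mathcal L_0$ and $Q_{G,\tau}\in\mathrm{ext}(\mathcal E)$,*

$$D(P\|Q_{G,\tau})=\begin{cases}D(P\|\mu)+\Lambda_G(\tau),&0\in G,\\ +\infty,&0\notin G.\end{cases}$$

*Proof.* Both sides are infinite unless $P\ll\mu$. If $P\ll\mu$, Lemma 1(ii) shows that $P\ll Q_{G,\tau}$ exactly when $0\in G$. In that case

$$\ln\frac{dP}{dQ_{G,\tau}}(x)=\ln\frac{dP}{d\mu}(x)-\langle\tau,x\rangle+\Lambda_G(\tau)\qquad P\text{-a.s.},$$

and the linear term integrates to zero. $\square$

The last lemma finds a subspace within which $\mu$ has mass on every side of the origin.

**Lemma 3.** *Let $F$ be a face of $\mathrm{cc}(\mu)$ with $0\in\mathrm{ri}(F)$. Let $V$ be a linear subspace of least dimension such that $F\subseteq\mathrm{cc}(\mu^V)$. Then $F\subseteq V$, $\mu(V)>0$, and*

$$\mu\{x\in V:\langle u,x\rangle>0\}>0\qquad\text{for every nonzero }u\in V.\tag{3}$$

*Proof.* Such a $V$ exists because $\mathbb R^d$ is a candidate. We have $F\subseteq V$ because $V$ carries $\mu^V$, and $\mu(V)>0$ because $F\neq\emptyset$.

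Suppose that (3) fails for $u$, and put

$$W=\{x\in V:\langle u,x\rangle=0\},\qquad N=\{x\in V:\langle u,x\rangle<0\}.$$

Let $S$ be any convex Borel set carrying $\mu^W$. Then $N\cup(S\cap W)$ is a convex Borel set carrying $\mu^V$, so it contains $F$. No point $x\in F$ lies in $N$. Otherwise $-\varepsilon x$, which belongs to $F$ for small $\varepsilon>0$, would lie outside $N\cup W$. Therefore $F\subseteq S$. As $S$ was arbitrary, $F\subseteq\mathrm{cc}(\mu^W)$, although $\dim W<\dim V$. This contradicts the choice of $V$. $\square$

## 4. Pythagorean theorem by Gaussian damping

The existence assertion of Theorem 1 is contained in the following proposition.

**Proposition 1.** *Let $F$ be a face of $\mathrm{cc}(\mu)$ with $0\in\mathrm{ri}(F)$. There exist $R\in\mathcal E^F$ and pm's $P_n\in\mathcal L_0$, each with bounded $\mu$-density, such that $D(P_n\|R)\to0$.*

*Proof.* Take $V$ from Lemma 3; the case $V=\{0\}$ is allowed. For $n\ge1$ define

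$$Z_n(\vartheta)=\int_V e^{\langle\vartheta,x\rangle-|x|^2/n}\,\mu(dx),\qquad\vartheta\in V.$$

For $\vartheta$ in a bounded set, the integrand and its gradient in $\vartheta$ are bounded uniformly in $x$. So $Z_n$ is finite and positive, and it can be differentiated under the integral sign.

The level sets $\{Z_n\le c\}$ are compact. They are closed by continuity. If one were unbounded, it would contain points $\tau_k$ with $|\tau_k|\to\infty$ and $\tau_k/|\tau_k|\to u$ for a unit vector $u\in V$. The integrand would then tend to $+\infty$ wherever $\langle u,x\rangle>0$. By (3) and Fatou's lemma $Z_n(\tau_k)\to\infty$, which is impossible.

Consequently $Z_n$ attains its minimum $z_n>0$ at some $\vartheta_n\in V$. Let $P_n$ be the pm whose $\mu$-density is

$$z_n^{-1}\,e^{\langle\vartheta_n,x\rangle-|x|^2/n}\quad\text{on }V$$

and zero elsewhere. This density is bounded. The mean of $P_n$ is $z_n^{-1}\nabla Z_n(\vartheta_n)=0$, the gradient being taken in $V$. Thus $P_n\in\mathcal L_0$, and

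$$D(P_n\|\mu)=-\ln z_n-\frac1n\int|x|^2\,P_n(dx)\le-\ln z_n.\tag{4}$$

Since $Z_n\le Z_{n+1}$ and $z_n\le Z_n(0)\le\mu(V)$, the sequence $z_n$ is nondecreasing with a finite limit $z$. The compact sets $\{Z_n\le z\}$ are nonempty and nested, so they have a common point $\vartheta$. By $\mathrm{cl}(F)\subseteq V$ and monotone convergence,

$$\int_{\mathrm{cl}(F)}e^{\langle\vartheta,x\rangle}\,\mu(dx)\le\lim_{n\to\infty}Z_n(\vartheta)\le z.\tag{5}$$

The integral on the left is positive, because $P_1\ll\mu$ and $P_1(\mathrm{cl}(F))=1$ by Lemma 1(ii). Hence $R=Q_{F,\vartheta}\in\mathcal E^F$ is defined. Lemma 2, (4) and (5) give

$$0\le D(P_n\|R)=D(P_n\|\mu)+\Lambda_F(\vartheta)\le\ln(z/z_n)\longrightarrow0.\qquad\square$$

*Remark 1.* Although every $P_n$ has the prescribed mean, $R$ need not. Consider the density $2x^{-3}$ on $[1,\infty)$, as in [7, Remark 8]. The convex core is $(1,\infty)$, which has no proper faces, and all members of $\mathcal E$ have mean at most $2$. So $R\notin\mathcal L_a$ when $a>2$. The proof passes to the limit only in the inequality $Z_n(\vartheta)\le z$, never in the equation for the mean. This is why it needs no steepness assumption.

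*Proof of Theorem 1.* If $D(\mathcal L\|\mathrm{ext}(\mathcal E))$ is finite, some $P\in\mathcal L$ satisfies $P\ll\mu$, and $a\in\mathrm{cc}(\mu)$ by Lemma 1(i).

Now let $a\in\mathrm{cc}(\mu)$. Translate so that $a=0$, and let $F$ be the face with $0\in\mathrm{ri}(F)$. Proposition 1 yields $R\in\mathcal E^F$ with $D(\mathcal L\|R)=0$. In particular $R\in\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}(\mathcal E)$, and $D(\mathcal L\|\mathrm{ext}(\mathcal E))$ is finite.

To prove (1), let $Q=Q_{G,\tau}$. If $0\notin G$, both sides are infinite by Lemma 2. If $0\in G$, the same lemma, applied to $Q$ and to $R=Q_{F,\vartheta}$, gives

$$D(P\|Q)=D(P\|R)+c,\qquad P\in\mathcal L,$$

with the real constant $c=\Lambda_G(\tau)-\Lambda_F(\vartheta)$. Taking the infimum over $P\in\mathcal L$ shows that $c=D(\mathcal L\|Q)$.

Finally, let $R'\in\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}(\mathcal E)$, and let $R''$ be any pm that can replace $R$ in (1). The choice $Q=R'$ gives $D(P\|R')=D(P\|R'')$ for all $P\in\mathcal L$. Along some sequence in $\mathcal L$ this common value tends to zero, so $R'=R''$ by Pinsker's inequality. Taking $R''=R$ proves that the intersection is $\{R\}$. Taking $R'=R$ proves that only $R$ satisfies (1). $\square$

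The construction also recovers the two results of [6] that entered steps 1 and 4 of the original proof.

**Corollary 1.** *Every point of $\mathrm{cc}(\mu)$ is the mean of a pm with bounded $\mu$-density. Every face $F$ of $\mathrm{cc}(\mu)$ satisfies $\mathrm{cc}(\mu^{\mathrm{cl}(F)})=F$.*

*Proof.* For the first claim, move the point to the origin and use $P_1$. For the second, move a point of $\mathrm{ri}(F)$ to the origin. The pm $P_1$ is equivalent to $\mu^V$ and is carried by $\mathrm{cl}(F)\subseteq V$, so $\mu^V=\mu^{\mathrm{cl}(F)}$. By the choice of $V$ and by (2),

$$F\subseteq\mathrm{cc}(\mu^{\mathrm{cl}(F)})\subseteq\mathrm{cc}(\mu)\cap\mathrm{cl}(F)=F.\qquad\square$$

## 5. More general linear and exponential families

The version of the theorem in [7, Section 8.1] follows in the same way. Let $\mu$ be a finite nonzero measure on a measurable space $X$, let $f\colon X\to\mathbb R^d$ be measurable, and let $\mu_f$ be the image of $\mu$ under $f$. Denote by $\mathcal L_{a,f}$ the set of pm's $P$ on $X$ with $\int f\,dP=a$. For a face $G$ of $\mathrm{cc}(\mu_f)$, let $\mathcal E^G_{\mu,f}$ consist of the pm's whose $\mu$-density is proportional to some $e^{\langle\tau,f\rangle}$ on $f^{-1}(\mathrm{cl}(G))$ and vanishes elsewhere. Let $\mathrm{ext}(\mathcal E_{\mu,f})$ be the union of these sets.

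**Corollary 2.** *For such $\mu$ and $f$, Theorem 1 holds with $\mathcal L_{a,f}$, $\mathrm{ext}(\mathcal E_{\mu,f})$, $\mathcal E^F_{\mu,f}$ and $\mathrm{cc}(\mu_f)$ in place of $\mathcal L$, $\mathrm{ext}(\mathcal E)$, $\mathcal E^F$ and $\mathrm{cc}(\mu)$.*

*Proof.* Replacing $f$ by $f-a$, assume $a=0$. If $P\in\mathcal L_{0,f}$ and $P\ll\mu$, then the image $P_f\ll\mu_f$ has mean zero. By Lemma 1, $0\in\mathrm{cc}(\mu_f)$, and a face $G$ contains $0$ exactly when $f^{-1}(\mathrm{cl}(G))$ carries $P$. The computation in Lemma 2 therefore remains valid with $f(x)$ in place of $x$.

When $0\in\mathrm{cc}(\mu_f)$, apply Proposition 1 to $\mu_f$ and compose the densities of $P_n$ and $R$ with $f$. By change of variables, the results are $\mu$-densities of pm's in $\mathcal L_{0,f}$ and in $\mathcal E^F_{\mu,f}$, respectively, and the divergences $D(P_n\|R)$ are unchanged. The proof of Theorem 1 now applies as written. $\square$
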